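\documentclass[11pt]{amsart}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amssymb}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mir}{R_{e\star}}

\title[Optimal vaccination in the plane]{Optimal vaccination in the plane:
triangular lattices and honeycomb cordons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A perfect vaccine is allocated to a homogeneous population in the plane, whose contact rate is a non-increasing function of distance. The aim is to minimize both the vaccinated fraction and the effective reproduction number $R_e$.

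We solve this non-convex problem, at sufficiently high coverage, for smooth finite-range kernels with a sufficiently steep cut-off, such as $(1-|z|^n)_+^5$ with $n$ large. It is optimal to vaccinate everybody outside identical convex islands centred on a triangular lattice. This strategy is Pareto optimal among all measurable strategies, and it is the only periodic optimum of its cost, up to isometry. Neighbouring islands infect each other weakly, so it is not a \emph{cordon sanitaire}.

We also prove that, for any integrable non-increasing kernel, spatial targeting lowers $R_e$ by a factor of at most $2\pi/\sqrt3$ compared with uniform vaccination. This constant is sharp. For the indicator of a disc, as the non-vaccinated fraction $u$ tends to $0$, a honeycomb cordon minimizes $R_e$ up to an error of exact order $u^2$.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Vaccination in spatial models}

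Consider a population spread uniformly over the plane, where an individual at $z'$ infects individuals at $z$ with strength $k(z-z')$. A vaccination strategy is a function $\eta:\R^2\to[0,1]$ giving the local \textbf{fraction of non-vaccinated} individuals. Its cost is the overall vaccinated fraction. Its loss is the effective reproduction number $R_e(\eta)$, the spectral radius of $g\mapsto k*(\eta g)$. The problem of minimizing both was formulated for metapopulations by Hill and Longini~\cite{HL}, and for general kernels by Delmas, Dronnier and Zitt~\cite{DDZtheo}.

Leaving the same fraction $u$ non-vaccinated everywhere gives $R_e=uR_0$, where $R_0=\int k$. When all individuals have the same number of contacts and $R_e$ is convex, this cannot be improved \cite[Proposition~5.4]{DDZex}. Convexity holds for symmetric positive semi-definite kernels~\cite{DDZRe}. Much less is known when $R_e$ is neither convex nor concave. Even for the cycle graph, the Pareto frontier in~\cite{DDZex} is computed numerically.

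A natural candidate in this situation is a \emph{cordon sanitaire}, which disconnects the non-vaccinated population. Delmas, Dronnier and Zitt proved in~\cite{DDZ} that a cordon is never among the worst strategies, and observed that it need not be among the best. This leaves two questions about a population living on a map. What is the best strategy, and how close to it can a cordon come?

\subsection{The best strategy is a triangular lattice of islands}

We answer the first question for \emph{steep} kernels. These are smooth, almost constant up to some distance, and then fall to zero within a thin layer, with a convex tail (Definition~\ref{def:steep}). Theorem~\ref{thm:main} states that, at high enough coverage, it is Pareto optimal to leave identical small convex islands non-vaccinated, centred on a triangular lattice, and to vaccinate everybody else. Competing strategies may be fractional and have no symmetry. Up to isometry, no other periodic strategy does as well.

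Thus the optimum is all-or-nothing and breaks the symmetry of the model, although all individuals are identical. The islands are slightly closer than the range of the kernel: the best strategy is a cordon with a small leak.

This is a crystallization theorem. For point particles in the plane, such theorems go back to Radin~\cite{Radin} and Theil~\cite{Theil}. Here the particles are not given, and we must prove that a density splits into islands of equal mass and equal shape. Such ``cluster crystals'' were predicted for bounded repulsive interactions in~\cite{Likos}, and the associated high-density variational problem is studied in~\cite{Suto}. We know of no earlier exact solution of the vaccination problem for a planar convolution kernel with non-convex $R_e$.

\subsection{A honeycomb cordon is almost the best strategy}

When $k$ is the indicator of the unit disc, the cordon made of regular hexagons separated by vaccinated walls of width $1$ has, for small $u$,
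\[
R_e=\frac{\sqrt3}{2\pi}\,\frac{u}{(1-\sqrt u)^2}\,R_0 .
\]
Theorem~\ref{thm:cordon} shows that the best strategy improves on this by an amount of exact order $u^2$. The lower bound holds for every integrable non-increasing kernel. In particular, herd immunity in such a model always requires a coverage of at least $1-2\pi/(\sqrt3R_0)$, where $2\pi/\sqrt3\approx3.63$. Uniform vaccination requires $1-1/R_0$.

Hexagons are known to solve several partition problems \cite{Hales,BF}. Our competitors are not partitions, and we do not use these results. For the disc kernel itself, we do not prove that the optimum is periodic.

\subsection{Independent sets and disc packings}

Independent sets of the kernel describe the optimal strategies with $R_e=0$ in~\cite{DDZ}. Our kernels have no independent set of positive measure, but they have discrete ones, namely the centres of disc packings. These turn out to govern the frontier near $R_e=0$.

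The link is the theorem of Motzkin and Straus~\cite{MS}. We need a version with a remainder, in the spirit of F\"uredi's stability theorem~\cite{Furedi}. We obtain it from the random ordering used by Mat\'ern~\cite{Matern} and in the Caro--Wei bound~\cite{AS}. We combine it with Fejes T\'oth's proof of Thue's theorem on disc packings~\cite{FT}. As in~\cite{Theil}, defects pay a fixed price, and the rest is treated by an expansion around the lattice. Here the expansion must also control the masses and shapes of the islands and the Perron eigenfunction.

\subsection{Organization of the paper}

Section~\ref{sec:setting} sets up the model. Section~\ref{sec:packing} extracts a disc packing from a strategy. Section~\ref{sec:lattice} proves the optimality of the triangular lattice, and Section~\ref{sec:cordon} treats honeycomb cordons.

\section{Setting and notations}\label{sec:setting}

We write $B(x,r)$ for the open disc, $B_r=B(0,r)$, $|A|$ for the area of a set and $|\mu|$ for the mass of a positive measure. Let $e_1,\dots,e_6$ be the vertices, in cyclic order, of a regular hexagon inscribed in the unit circle. They generate the triangular lattice $\Lambda$. The letters $c$ and $C$ denote positive absolute constants which may change from line to line.

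A \emph{kernel} is a function $k(z)=\kappa(|z|)$ on $\R^2$, with $\kappa$ non-negative and non-increasing, and $0<R_0=\int k<\infty$. A \emph{strategy} is a measurable function $\eta:\R^2\to[0,1]$. Its non-vaccinated fraction is
\[
u(\eta)=\limsup_{N\to\infty}\frac1{|B_N|}\int_{B_N}\eta ,
\]
and its cost is $1-u(\eta)$. We define $R_e(\eta)$ as the spectral radius of $g\mapsto k*(\eta g)$ on $L^2(\R^2)$. It is also the norm of the self-adjoint operator $g\mapsto\sqrt\eta\;k*(\sqrt\eta\,g)$. Hence $R_e$ is homogeneous of degree one, and for bounded $\varphi$ with compact support:
\begin{equation}\label{eq:rayleigh}
\iint k(z-z')\,(\varphi\eta)(z)\,(\varphi\eta)(z')\rd z\rd z'\le R_e(\eta)\int\varphi^2\eta .
\end{equation}
Conversely, by the Schur test, $R_e(\eta)\le m$ if some bounded function $h$ satisfies $h>0$ and $k*(\eta h)\le mh$ on $\{\eta>0\}$.

A strategy $\eta_\star$ is \emph{Pareto optimal} if the inequalities $u(\eta)\ge u(\eta_\star)$ and $R_e(\eta)\le R_e(\eta_\star)$ can hold together only as equalities. The optimal loss function is
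\[
\mir(1-u)=\inf\{R_e(\eta):u(\eta)\ge u\}.
\]
As in~\cite{DDZ}, a non-zero strategy is a \emph{cordon sanitaire} if the kernel restricted to $\{\eta>0\}$ is reducible. Dilating $k$ or multiplying it by a constant gives an equivalent problem.

\section{From strategies to disc packings}\label{sec:packing}

A \emph{packing} is a finite set $X\subset\R^2$ with mutual distances at least $1$. The \emph{zones}
\[
Z_x=B(x,1)\setminus\bigcup_{y\in X\setminus\{x\}}B(y,1),\qquad x\in X,
\]
are pairwise disjoint.

\subsection{A Motzkin--Straus inequality with remainder}

For a finite measure $\mu$, set $D(z)=\mu(B(z,1))$ and $Q(\mu)=\int D\rd\mu$. Given a packing, define the overlaps and the leaks by
\[
o_x=\mu(B(x,1)\setminus Z_x),\qquad
\lambda_{xy}=\mu^{\otimes2}\{(z,z')\in Z_x\times Z_y:|z-z'|<1\},\qquad
\lambda_x=\sum_{y\ne x}\lambda_{xy}.
\]

\begin{lemma}\label{lem:MS}
There is an absolute constant $c_0>0$ with the following property. Let $\mu$ be finite, absolutely continuous and compactly supported, with $D\le6$ $\mu$-a.e. Then there is a packing $X$ in the support of $\mu$ such that the discs $B(x,1)$, $x\in X$, cover $\mu$-almost every point, and
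\begin{equation}\label{eq:MS}
Q(\mu)-2|\mu|\ge\sum_{x\in X}(\xi_x-1),\quad\text{where}\quad
\xi_x=\min\{(1-D(x))^2,c_0\}+c_0(o_x+\lambda_x).
\end{equation}
\end{lemma}

\begin{proof}
Let points arrive according to a Poisson process of intensity $\mu(\mathrm dx)\rd t$ on $\R^2\times(0,\infty)$. Keep a point if no point kept earlier lies at distance less than $1$. The kept points form a packing $X$. It has the covering property almost surely, because the arrivals are dense in the support of $\mu$ and circles are $\mu$-null. It suffices to prove \eqref{eq:MS} in expectation. We use the Mecke formula \cite[Chapter~4]{LP}.

Let $X_1\subset X$ be the set of points $x$ that are the first arrival in $B(x,1)$. Its intensity is $\mu(\mathrm dx)/D(x)$. Therefore
\[
Q(\mu)-2|\mu|=\E\sum_{x\in X_1}\big(D(x)^2-2D(x)\big)
=\E\Big[-\#X+\#(X\setminus X_1)+\sum_{x\in X_1}(1-D(x))^2\Big].
\]
With $X_2=\{x\in X_1:D(x)\ge1/2\}$, this gives
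\begin{equation}\label{eq:MS1}
Q(\mu)-2|\mu|\ge\E\Big[-\#X+\tfrac14\#(X\setminus X_2)+\sum_{x\in X_2}(1-D(x))^2\Big].
\end{equation}

Let $\Theta$ be the $\mu^{\otimes3}$-measure of the triples $(x,y,z)$ with $|x-y|<1$, $|y-z|<1$ and $|x-z|\ge1$. Count the triples of arrivals of this type that come in the order $x,y,z$ before time $1$, with no other arrival before time $1$ in their three unit discs. Their expected number is at least $\mathrm e^{-18}\Theta/6$. In such a triple, $x$ is kept, $y$ is rejected, and $z\in X\setminus X_1$. Moreover $z$ determines $y$, which determines $x$. Hence $\Theta\le C\,\E\#(X\setminus X_1)$.

The intensity of $X_2$ is at most $2\mu$. Since $Z_y$ is disjoint from $B(x,1)$ for $y\neq x$, we get $\E\sum_{x\in X_2}\lambda_x\le2\Theta$. Pairs of distinct points of $X_2$ are at distance at least $1$, and their intensity has density with respect to $\mu^{\otimes2}$ at most
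\[
\int_0^\infty\!\!\int_0^\infty \mathrm e^{-\max(s,t)/2}\rd s\rd t=8.
\]
Thus $\E\sum_{x\ne y\in X_2}\mu(B(x,1)\cap B(y,1))\le8\Theta$. Now $o_x\le\sum_{y\ne x}\mu(B(x,1)\cap B(y,1))$, and each point of $X\setminus X_2$ contributes a bounded amount to the overlaps and the leaks. We conclude that
\[
\E\sum_{x\in X}(o_x+\lambda_x)\le C\,\E\#(X\setminus X_2).
\]
Together with \eqref{eq:MS1}, this proves the lemma for small $c_0$.
\end{proof}

\subsection{The area occupied by a packing}

Let $\ell(t)$ be the area of the intersection of two discs of radius $1/\sqrt3$ whose centres are at distance $t$. It vanishes for $t\ge2/\sqrt3$, and $\ell'(t)=-\sqrt{4/3-t^2}$ below this value. So $\ell$ is convex, $\ell'(1)=-1/\sqrt3$ and $\pi/3-3\ell(1)=\sqrt3/2$. For a finite set $Y$ and $d>0$, Bonferroni's inequality gives
\begin{equation}\label{eq:area}
\big|Y+B_{d/\sqrt3}\big|\ge d^2\sum_{x\in Y}\Big(\frac\pi3-\frac12\sum_{y\ne x}\ell\big(|x-y|/d\big)\Big).
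\end{equation}
Two points of a packing are \emph{neighbours} if their distance is less than $2/\sqrt3$. A point is \emph{$\delta$-tight} if it has exactly six neighbours, all within distance $1+\delta$. The next lemma is essentially classical~\cite{FT}.

\begin{lemma}\label{lem:geo}
Let $x$ be a point of a packing $X$, and let $\delta>0$ be small.
\begin{enumerate}[(i)]
\item The point $x$ has at most seven neighbours. If their number is not six, then $\sum_{y\ne x}\ell(|x-y|)\le5\ell(1)$.
\item Suppose $x$ is $\delta$-tight. Up to a rotation, the directions of its neighbours are within $C\delta$ of $e_1,\dots,e_6$. Every other point of $X$ is at distance more than $1.3$ from $x$, and $Z_x\subset B(x,7\delta)$. If $y$ is a neighbour in the direction of the unit vector $v$, then
\begin{equation}\label{eq:halfplane}
(z-x)\cdot v\le|y-x|-1+25\delta^2\quad\text{for all }z\in Z_x .
\end{equation}
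\end{enumerate}
\end{lemma}

\begin{proof}
The angle between two neighbours at distances $t,t'$ has cosine at most $(t^2+t'^2-1)/(2tt')$. This expression increases in each variable on $[1,2/\sqrt3]$. The angle therefore exceeds $51.3^\circ$, and it exceeds $52.5^\circ$ if $t\le1.1$. So there are at most seven neighbours, and if there are seven they are all farther than $1.1$. By convexity $\ell(1.1)\le0.36\,\ell(1)$, and (i) follows.

For a $\delta$-tight point, the six consecutive angles are at least $\pi/3-C\delta$, which gives the claim on directions. Let $z$ be at distance $s\le1.3$ from $x$ and at distance at least $1$ from the six neighbours. Some neighbour, at distance $t$ from $x$, makes with $z$ an angle of cosine at least $0.8$. Then $1\le t^2-1.6ts+s^2\le t^2-0.3s$, so $s<7\delta$. This proves the next two claims. Expanding $|z-y|^2\ge1$ gives \eqref{eq:halfplane}.
\end{proof}

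\section{Optimality of the triangular lattice}\label{sec:lattice}

\subsection{Steep kernels}

\begin{definition}\label{def:steep}
A kernel $k\in C^4(\R^2)$ with $\kappa(0)=1$ is $\eps$-steep if:
\begin{enumerate}[(a)]
\item $\kappa(1)\ge1-\eps$ and $\kappa(1+\eps)=0$;
\item $\|k-1\|_{C^4(B_{1/2})}\le\eps$;
\item $\eps\kappa''(t)\ge|\kappa'(t)|$ whenever $\kappa(t)\le1/4$.
\end{enumerate}
\end{definition}

\begin{example}
The profile $(1-t^n)_+^5$ satisfies $\kappa''\ge(n/4)|\kappa'|$ wherever $\kappa\le1/4$, because $4(4^{1/5}-1)>5/4$. After dilation by $1+\eps$, it is therefore $\eps$-steep for all large $n$. The smoothed disc kernel $\kappa(t)=\big(1-((t-1)_+/\eps)^5\big)_+^5$ is also $\eps$-steep.
\end{example}

\begin{theorem}[The optimal strategy is a triangular lattice]\label{thm:main}
There is an absolute constant $\eps>0$ such that, for every $\eps$-steep kernel, there is $u_0>0$ with the following property. For each $u\in(0,u_0)$, there are $d>0$ and a convex set $A$, invariant under the symmetries of the hexagon $e_1\dots e_6$, such that
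\[
\eta_\star=\one_{A+d\Lambda}
\]
satisfies $u(\eta_\star)=u$ and the following statements.
\begin{enumerate}[(i)]
\item \textbf{Optimality.} The strategy $\eta_\star$ is Pareto optimal.
\item \textbf{Uniqueness.} A Pareto optimal strategy of the same cost that is periodic, with respect to any lattice, is a.e.\ equal to an isometric image of $\eta_\star$.
\item \textbf{Frontier.} The function $t^2(1+6\kappa(t))$ has a unique minimizer $d_0$ on $[1,\infty)$, and $\kappa(d_0)>0$. As $u\to0$, we have $d\to d_0$, the set $A$ lies between two concentric discs whose radii have ratio tending to $1$, and
\[
\mir(1-u)=\frac{\sqrt3}2\,d_0^2\,\big(1+6\kappa(d_0)\big)\,u+O(u^2).
\]
\end{enumerate}
\end{theorem}

The value of $\eps$ given by the proof is very small, and we have not tried to optimize it.

\begin{remark}[Herd immunity and leaks]
Multiply $k$ by a large constant, so that $R_0$ is large. The cheapest way to reach $R_e\le1$ is then a lattice strategy, of cost $1-\gamma/R_0+O(R_0^{-2})$ with $|\gamma-2\pi/\sqrt3|\le C\eps$. Since $\kappa(d_0)>0$, neighbouring islands infect each other, so this strategy is not a cordon.
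\end{remark}

\begin{remark}[Finite populations]
Strategies on a flat torus, with the periodized kernel, are periodic strategies on the plane. The two values of $R_e$ agree, by the Schur test in one direction and by truncating periodic test functions in the other. On any torus $\R^2/\Lambda'$ with $\Lambda'\subset d\Lambda$, the theorem thus identifies all the Pareto optimal strategies of cost $1-u$ in the compact framework of~\cite{DDZ}. On the plane, uniqueness needs a restriction such as periodicity, because vaccinating an extra bounded set costs nothing.
\end{remark}

In the proof, we first choose a small absolute constant $\delta$, and then $\eps\le\delta^2$. The target value $m$ of $R_e$ is small depending on $k$. The symbols $C_k$ and $O_k$ involve constants depending on $k$. The symbol $o(1)$ denotes a quantity tending to $0$ with $m$, uniformly in the strategy. We identify radial functions with their profiles, and write $\iint k\rd\mu\rd\mu$ for $\iint k(z-z')\,\mu(\mathrm dz)\mu(\mathrm dz')$.

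\subsection{The lattice strategy}

Let $t_1<t_2$ be the first points where $\kappa=1/4$ and $\kappa=0$. They lie in $(1,1+\eps]$. By (c), for $t\ge t_1$ and $s\ge0$:
\begin{equation}\label{eq:tail}
|\kappa'(t+s)|\le|\kappa'(t)|\,\mathrm e^{-s/\eps},\quad\text{and hence}\quad\kappa(t)\le\eps|\kappa'(t)|.
\end{equation}
The derivative of $t^2(1+6\kappa(t))$ is $2tG(t)$, where $G(t)=1+6\kappa(t)+3t\kappa'(t)$. We have $G(t_1)<0$, $G=1$ on $[t_2,\infty)$, and $G'=9\kappa'+3t\kappa''>0$ on $[t_1,t_2)$. So $G$ has a unique zero $d_0$ in $(t_1,t_2)$. It is the minimizer in (iii), since $t^2(1+6\kappa(t))\ge5/2$ on $[1,t_1]$. By \eqref{eq:tail}, we have $|\kappa'(d_0)|=1/3+O(\eps)$. For $d$ in a small compact interval $J$ centred at $d_0$, we therefore have
\begin{equation}\label{eq:d}
0<\kappa(d)\le\eps,\qquad 0.3\le|\kappa'(d)|\le0.4,\qquad\kappa''(d)\ge0.3/\eps .
\end{equation}

We say \emph{symmetric} for invariant under the symmetries of the hexagon $e_1\dots e_6$, and we set $r=\sqrt m$. The next lemma solves the Euler--Lagrange equations of the problem.

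\begin{lemma}\label{lem:ref}
For small $m$, there are $d=d_0+O_k(m)$, a symmetric convex set $A\subset B_r$ and a symmetric function $F$ such that, with $\nu=m^{-1}F\one_A\rd\zeta$:
\begin{gather}
F=k*\nu+\sum_{j=1}^6(k*\nu)(\cdot-de_j),\qquad A=\{\zeta\in B_{m^{1/3}}:F(\zeta)<1\},\label{eq:EL}\\
\iint\partial_{e_1}k(de_1+\zeta'-\zeta)\,\nu(\mathrm d\zeta)\nu(\mathrm d\zeta')=-\frac{|A|}{3md}.\label{eq:stress}
\end{gather}
Both $a=|\nu|$ and $|A|/m$ equal $(1+6\kappa(d))^{-1}+O_k(m)$. Moreover $\nabla F(0)=0$, and $\nabla^2F=H\,\Id+o(1)$ on $B_{m^{1/3}}$ for some $H\ge2\kappa''(d)$.
\end{lemma}

\begin{proof}
Let $\nu$ be a symmetric probability measure on $\overline{B_r}$, let $d\in J$, and define $F$ by the first formula in \eqref{eq:EL}. Then $F(0)=1+6\kappa(d)+O_k(m)$. By symmetry $\nabla F(0)=0$, and on $B_{m^{1/3}}$:
\[
\nabla^2F=\big(\kappa''(0)+3\kappa''(d)+3\kappa'(d)/d\big)\Id+o(1).
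\]
This is positive definite by (b) and \eqref{eq:d}. So there is a unique level $\theta$ such that the set $A=\{F<\theta\}\cap B_{m^{1/3}}$ makes $\nu^+=m^{-1}F\one_A\rd\zeta$ a probability measure. The set $A$ is symmetric, convex, nearly circular and of area at most $m(1+o(1))$. Hence $A\subset B_r$ and $\theta=F(0)+O_k(m)$. Set
\[
\tilde G(\nu,d)=\frac{\theta^2|A|}m+3d\iint\partial_{e_1}k(de_1+\zeta'-\zeta)\,\nu(\mathrm d\zeta)\nu(\mathrm d\zeta')=G(d)+O_k(m),
\]
and let $d^+$ be the point of $J$ nearest to $d-\tilde G(\nu,d)$. The map $(\nu,d)\mapsto(\nu^+,d^+)$ is continuous for weak convergence. By the Schauder--Tychonoff theorem it has a fixed point. Since $\tilde G$ is negative at the left end of $J$ and positive at the right end, $\tilde G=0$ at the fixed point. As $G'(d_0)>0$, we get $d=d_0+O_k(m)$. It remains to divide $F$ and $\nu$ by $\theta$.
\end{proof}

Let $\eta_\star=\one_{A+d\Lambda}$. Only adjacent islands interact, so \eqref{eq:EL} and the Schur test give
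\begin{equation}\label{eq:P}
R_e(\eta_\star)\le m,\qquad u(\eta_\star)=Pm,\quad\text{where}\quad P=\frac{2|A|}{\sqrt3\,m\,d^2}.
\end{equation}
Let $f$ be equal to $F$ on $A$ and to $1$ elsewhere. Then $1-C_km\le f\le1$. Set $I_0=\iint k(de_1+\zeta'-\zeta)\,\nu(\mathrm d\zeta)\nu(\mathrm d\zeta')$. Integrating \eqref{eq:EL} against $\nu$, and using $\int f^{-1}\rd\nu=|A|/m$, we obtain
\begin{equation}\label{eq:zero}
\iint k\rd\nu\rd\nu-\int\Big(f+\frac1f\Big)\rd\nu+\frac{|A|}m=-6I_0 .
\end{equation}

Near distance $d$, we split the kernel into a parabola and a non-negative remainder. Set
\[
p(t)=\kappa(d)+\kappa'(d)(t-d)+20(t-d)^2 .
\]
For $|t-d|\le20\delta$, we have $|p(t)|\le C\delta$ and $p(t)\le\kappa(t)$. Indeed, $\kappa\ge1/4$ for $t\le t_1$, and $\kappa''\ge0.3/\eps\geq 40$ on $[t_1,d]$. For $t>d$, \eqref{eq:tail} gives
\[
\kappa'(t)-\kappa'(d)\ge0.3\,\big(1-\mathrm e^{-(t-d)/\eps}\big)\ge40(t-d).
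\]
Fix a smooth function $\chi$ with values in $[0,1]$, supported in $(t_1,t_2)$ and equal to $1$ near $d_0$. Set $\varrho=\chi\,(\kappa-p)$. Then $\varrho\ge0$, $\varrho(d)=\varrho'(d)=0$, $\varrho''(d)\ge1$, and $p+\varrho=\kappa$ near $d_0$. With $\beta=1-\eps$, we have
\begin{equation}\label{eq:split}
\kappa(t)-\beta\one_{\{t<1\}}\ge p(t)+\varrho(t)-C\delta\one_{\{t<1\}}\quad\text{for }|t-d|\le20\delta .
\end{equation}
The left-hand side is non-negative for all $t$. On the annulus $1/2\le|z|\le2$, we have $\|p\|_{C^4}\le C$ and $\|\varrho\|_{C^4}\le C_k$.

\subsection{Reduction to islands}

Let $\eta$ be any strategy with $R_e(\eta)\le m$, and set $\mu=m^{-1}\eta\one_{B_N}\rd z$. By \eqref{eq:rayleigh}, a set of diameter at most $1$ has $\beta\mu$-mass at most $1$. A unit disc is the union of six such sectors, so Lemma~\ref{lem:MS} applies to $\beta\mu$. Let $X$ be the resulting packing. The quantities $D$, $o_x$, $\lambda_x$ and $\xi_x$ refer to $\beta\mu$.

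A point $x\in X$ is \emph{regular} if it is $\delta$-tight, $|1-D(x)|\le\sqrt\delta$ and $o_x\le\sqrt\delta$. Otherwise it is a \emph{defect}. Let $n_{\rm def}$ be the number of defects. An \emph{edge} is an unordered pair of regular neighbours.

For regular $x$, let $\bar x$ be the centre of mass of $\mu$ restricted to $Z_x$. For a defect, let $\bar x=x$. For an edge, set $\tau_{xy}=|\bar x-\bar y|-d$. Lemma~\ref{lem:geo} gives $|\bar x-x|\le7\delta$ and $|\tau_{xy}|\le20\delta$.

Near a regular point $x$, we use the coordinate $\zeta=z-\bar x$. Let $v_1,\dots,v_6$ be the unit vectors from $\bar x$ towards the points $\bar y$, where $y$ runs over the neighbours in cyclic order. When working at $x$, we rotate the objects $e_j$, $A$, $F$, $f$ and $\nu$ so that $e_1=v_1$, and keep their names. Then
\[
\alpha_x=\max_j|v_j-e_j|\le C\delta .
\]
Define a test function by $\varphi(z)=f(z-\bar x)$ on $Z_x$ for regular $x$, and $\varphi=1$ elsewhere. Let $\mu_x$ be the restriction of $\varphi\mu$ to $Z_x$, written in the coordinate $\zeta$. It is carried by $B_{14\delta}$. For regular points and edges, set
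\begin{align*}
S_x&=\iint k\rd\mu_x\rd\mu_x-\int\Big(f+\frac1f\Big)\rd\mu_x+\frac{|A|}m,\\
E_{xy}&=2\iint(p+\varrho)(\bar y-\bar x+\zeta'-\zeta)\,\mu_x(\mathrm d\zeta)\mu_y(\mathrm d\zeta')+Pd^2\big(\ell(1)-\ell(1+\tau_{xy}/d)\big).
\end{align*}
Our aim is to show that the following quantity is non-negative:
\[
\mathcal D_N=P|B_{N+1}|-|\mu|-\Big(1-\frac{R_e(\eta)}m\Big)\int\varphi^2\rd\mu .
\]

\begin{proposition}\label{prop:reduction}
We have
\[
\mathcal D_N\ge\sum_{x\text{ regular}}S_x+\sum_{\text{edges}}E_{xy}+c\,\delta\,n_{\rm def}+c\sum_{x\in X}o_x ,
\]
where $c$ does not depend on $\delta$.
\end{proposition}

\begin{proof}
By \eqref{eq:rayleigh}, we have $\mathcal D_N\ge P|B_{N+1}|+\mathcal E$, where
\[
\mathcal E=\iint k\rd(\varphi\mu)\rd(\varphi\mu)-\int(1+\varphi^2)\rd\mu .
\]

\emph{Lower bound on $\mathcal E$.} Write $k=\beta\one_{B_1}+k_1$, with $k_1\ge0$. For regular $x$, let $M_x=\mu(Z_x)$. Since $D(x)=\beta M_x+o_x$, we have $(1-D(x))^2\ge(1-\beta M_x)^2-4\sqrt\delta\,o_x$. Dividing \eqref{eq:MS} by $\beta$ gives
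\[
\beta Q(\mu)-2|\mu|\ge\sum_{\text{regular}}\Big(\beta M_x^2-2M_x+\frac{c_0}2(o_x+\lambda_x)\Big)+\sum_{\text{defects}}(\xi_x-1-2\eps).
\]
Next, $0\le1-\varphi(z)\varphi(z')\le C_km$, and the mass outside all zones is at most $\sum_x o_x/\beta$. Regular zones have diameter less than $1$. Therefore
\[
Q(\varphi\mu)\ge Q(\mu)-\sum_{\text{regular}}\big(M_x^2-|\mu_x|^2\big)-C_km\sum_{x\in X}(o_x+\lambda_x).
\]
In the integral of $k_1$, keep only the pairs inside a regular zone and the pairs across an edge. For the latter use \eqref{eq:split}, at the price of $C\delta\sum_x\lambda_x$. The errors in $o_x$ and $\lambda_x$ are small compared with $c_0$. Adding these estimates, we get
\begin{multline}\label{eq:E}
\mathcal E\ge\sum_{\text{regular}}\Big(S_x-\frac{|A|}m\Big)+\sum_{\text{edges}}\Big(E_{xy}-Pd^2\big(\ell(1)-\ell(1+\tau_{xy}/d)\big)\Big)\\
+\sum_{\text{defects}}\Big(\frac{\xi_x}2-1-2\eps\Big)+\frac{c_0}4\sum_{x\in X}o_x .
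\end{multline}

\emph{Lower bound on the area.} Apply \eqref{eq:area} to the points $\bar x$. Using \eqref{eq:P}, we get
\begin{equation}\label{eq:area2}
P|B_{N+1}|\ge\sum_{x\in X}\Big(\frac{|A|}m+\frac{Pd^2}2\big(6\ell(1)-L_x\big)\Big),\qquad L_x=\sum_{y\ne x}\ell\big(|\bar x-\bar y|/d\big).
\end{equation}
By Lemma~\ref{lem:geo}(ii), a pair containing a regular point contributes only if it is a pair of neighbours. If $x$ is regular and its neighbour $y$ is a defect, averaging \eqref{eq:halfplane} gives $|\bar x-y|\ge1-25\delta^2$. The term of this pair is thus at most $\ell(1)+C\delta^2$. For two defects, the term is at most $\ell(|x-y|)+C\eps$.

Let $y$ be a defect. There are three cases.
\begin{itemize}
\item It does not have six neighbours. Then $L_y\le5\ell(1)+C\delta$, by Lemma~\ref{lem:geo}(i).
\item It has six neighbours, one of them farther than $1+\delta$. That neighbour is also a defect, so $L_y\le6\ell(1)-\delta/2+C\delta^2$.
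\item It is $\delta$-tight. Then $L_y\le6\ell(1)+C\delta^2$ and $\xi_y\ge\delta$.
\end{itemize}
Since $|A|/m\ge1-C\eps$, in each case the terms of $y$ in \eqref{eq:E} and \eqref{eq:area2} add up to at least $c\delta$. This also pays for the loss $C\delta^2$ in the term of each regular neighbour of $y$. Adding \eqref{eq:E} and \eqref{eq:area2} proves the proposition.
\end{proof}

\subsection{Local estimates}

For regular $x$, set $\sigma_x=\mu_x-\nu$. Because $0\le\eta\le1$, this signed measure is non-positive on $A$ and non-negative outside $A$, and its density is at most $1/m$ in absolute value. Let $s_x=\sigma_x(\R^2)$, and let $\iota_x$ be the total variation of $\sigma_x$ on $B_{2r}$. Set
\[
\omega_x=\int_{|\zeta|\ge2r}|\zeta|^2\rd\sigma_x,\qquad
\Gamma_x=m\iota_x^2+\omega_x,\qquad w_x=m\iota_x+\omega_x+m\alpha_x .
\]
The quantity $\Gamma_x$ measures the distance between the island at $x$ and the ideal island. We have $\omega_x\le C\delta^2$ and
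\begin{equation}\label{eq:w}
w_x\le(\sqrt m+\sqrt{\omega_x})\sqrt{\Gamma_x}+m\alpha_x .
\end{equation}
Both $f^{-1}\mu_x$ and $f^{-1}\nu$ are centred, so
\begin{equation}\label{eq:dipole}
\Big|\int\zeta\rd\sigma_x\Big|=\Big|\int_A\zeta\,(1-1/f)\rd\sigma_x\Big|\le C_km^{3/2}\iota_x\le m\iota_x .
\end{equation}
For a unit vector $v$, let $\nu^v$ be the image of $\nu$ under the rotation taking $e_1$ to $v$. By symmetry $\nu^{-v}=\nu^v$, and $\nu^{v_j}$ is the image of $\nu$ under a rotation of angle $O(\alpha_x)$. Taylor's formula and \eqref{eq:dipole} then give, for $\psi\in C^2(B_{14\delta})$:
\begin{equation}\label{eq:moment}
\Big|\int\psi\rd\sigma-\psi(0)s_x\Big|\le C\|\psi\|_{C^2}\,w_x
\quad\text{for }\sigma=\sigma_x\text{ or }\sigma=\mu_x-\nu^{v_j}.
\end{equation}

We now move the linear part of each edge term to its two ends. For $h\in\{k,p,\varrho\}$, the potential of an ideal neighbour in the direction $v$ is
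\[
h^v(\zeta)=\int h(dv+\zeta'-\zeta)\,\nu^v(\mathrm d\zeta').
\]
For a regular point $x$ and a neighbour $y$, with $v$ the direction of $\bar y-\bar x$, set
\[
U^v=p^v+\min(\varrho^v,\sqrt m),\qquad T_{xy}=2\int U^v\rd\mu_x-I_0 .
\]
The truncation lets the edge estimate below hold even when the islands are far from ideal. Since $0\le\varrho^v(\zeta)\le C_k(m+|\zeta|^2)$, we have $U^v=k^v$ on $B_{m^{1/3}}$. In particular $\int U^v\rd\nu^v=I_0$. With \eqref{eq:d} and \eqref{eq:moment} applied to $p^v$, this gives
\begin{equation}\label{eq:T}
T_{xy}=I_0+2\int U^v\rd(\mu_x-\nu^v)\quad\text{and}\quad|T_{xy}|\le C\delta^2 .
\end{equation}

\begin{lemma}[One island]\label{lem:site}
For every regular $x$, with the sum running over its six neighbours:
\[
S_x+\sum_yT_{xy}\ge\frac{s_x^2}2+\frac{\Gamma_x}{60}-o(1)\,\alpha_x^2 .
\]
\end{lemma}

\begin{proof}
We drop the index $x$. Let $W=k*\nu+\sum_jU^{v_j}$. By \eqref{eq:zero} and \eqref{eq:T}, the left-hand side equals
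\begin{equation}\label{eq:site}
\iint k\rd\sigma\rd\sigma+2\sum_j\int k^{v_j}\rd(\nu-\nu^{v_j})+\int\Big(2W-f-\frac1f\Big)\rd\sigma .
\end{equation}
By (b) and \eqref{eq:moment} in each variable, the first term is at least $s^2-C\eps(|s|+w)^2\ge s^2/2-C\eps w^2$. Each summand of the second term is a function of the angle between $e_j$ and $v_j$. It vanishes at $0$, it is even by reflection symmetry, and its second derivative is $O_k(r)$. The second term is therefore $O_k(r\alpha^2)$.

We turn to the third term. On $B_{m^{1/3}}$, the function $W-F=\sum_j(k^{v_j}-k^{e_j})$ vanishes at $0$ and has $C^2$ norm at most $C_k\alpha$. Set $\tilde W(\zeta)=W(\zeta)-\nabla W(0)\cdot\zeta$. By \eqref{eq:dipole}, replacing $W$ by $\tilde W$ changes the third term by at most $C_k\alpha m\iota$. We claim that
\begin{equation}\label{eq:outer}
\tilde W(\zeta)\ge1+|\zeta|^2/4\quad\text{for }2r\le|\zeta|\le14\delta .
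\end{equation}
Recall that the Hessian of a radial function $h$ at $tv$ is $h''(t)\,v\otimes v+t^{-1}h'(t)\,v^\perp\otimes v^\perp$. Also $\sum_jv_j\otimes v_j=3\,\Id+O(\delta)$.

For $|\zeta|<m^{1/3}$, these formulas give $\nabla^2W\ge\frac34H\,\Id$. Since $F=1$ on $\partial A\subset\overline{B_r}$, we have $W(0)=F(0)\ge1-Hr^2$. So $\tilde W\ge1-Hr^2+\frac38H|\zeta|^2\ge1+H|\zeta|^2/8$ for $|\zeta|\ge2r$.

For $|\zeta|\ge m^{1/3}$, we use $W\ge\Psi$, where $\Psi=k*\nu+\sum_jp^{v_j}$. The same formulas, with $p''=40$, $|p'|\le1/2$ and (b), give $\nabla^2\Psi\ge\Id$ on $B_{14\delta}$. Since $\varrho(d)=\varrho'(d)=0$ and $\nu$ is centred, $\Psi(0)=1+O_k(m)$ and $\nabla\Psi(0)=\nabla W(0)+O_k(m)$. So $\tilde W\ge1-C_km+|\zeta|^2/2$. This proves \eqref{eq:outer}. The region $|\zeta|\ge2r$ therefore contributes at least $\omega/2$ to the third term.

On $B_{2r}$, we have $\tilde W=F+O_k(\alpha m)$. The function $2F-f-1/f$ equals $2(F-1)\ge0$ outside $A$, and equals $F-1/F\le2(F-1)\le0$ on $A$. It has the sign of $\sigma$, and absolute value at least $2|F-1|$. The radial derivative of $F$ is at least $|\zeta|$, so in polar coordinates
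\[
\big|\{\zeta\in B_{2r}:|F(\zeta)-1|<t\}\big|\le4\pi t .
\]
Take $t=m\iota/(8\pi)$. By the density bound on $\sigma$, at least half of the variation $\iota$ lies outside this set. So $B_{2r}$ contributes at least $m\iota^2/(8\pi)-C_k\alpha m\iota$.

Altogether the third term of \eqref{eq:site} is at least $\Gamma/(16\pi)-C_km\alpha^2$. We conclude with \eqref{eq:w}.
\end{proof}

\begin{lemma}[Two islands]\label{lem:edge}
For every edge $\{x,y\}$:
\[
E_{xy}-T_{xy}-T_{yx}\ge\tau_{xy}^2-\frac{s_x^2+s_y^2}{20}-C\delta\,(\Gamma_x+\Gamma_y)-o(1)\,(\alpha_x^2+\alpha_y^2).
\]
\end{lemma}

\begin{proof}
Write $\bar y-\bar x=tv$ with $|v|=1$, and $\tau=t-d$. In this proof $\nu$ stands for $\nu^v$. Set $\sigma=\mu_x-\nu$, $\sigma'=\mu_y-\nu$, $w=w_x+w_y$ and
\[
q=\tau^2+s_x^2+s_y^2+\Gamma_x+\Gamma_y,\qquad\bar q=q+\alpha_x^2+\alpha_y^2 .
\]
For $h\in\{p,\varrho\}$, let $I_h(\mu_1,\mu_2;t)=\iint h(tv+\zeta'-\zeta)\,\mu_1(\mathrm d\zeta)\mu_2(\mathrm d\zeta')$ and $I_h(t)=I_h(\nu,\nu;t)$. Applying \eqref{eq:moment} in each variable, we get
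\[
I_h(\sigma,\sigma';t)=h(t)s_xs_y+O\big(\|h\|_{C^4}(\sqrt q+w)w\big).
\]
Applying it to the derivative in $t$, and integrating from $d$ to $t$, we get
\[
I_h(\sigma,\nu;t)=\int h^v\rd\sigma+a\big(h(t)-h(d)\big)s_x+O\big(\|h\|_{C^4}|\tau|(w+m|s_x|)\big).
\]
The same holds for $I_h(\nu,\sigma';t)$. Therefore
\begin{multline}\label{eq:taylor}
I_h(\mu_x,\mu_y;t)=I_h(t)+\int h^v\rd\sigma+\int h^{-v}\rd\sigma'+a\big(h(t)-h(d)\big)(s_x+s_y)\\
+h(t)s_xs_y+O\Big(\|h\|_{C^4}\big((\sqrt q+w)w+mq\big)\Big).
\end{multline}

\emph{The parabola.} For $h=p$, the second line of \eqref{eq:taylor} is at most $C\delta q+o(1)\bar q$ in absolute value, by \eqref{eq:w}. As $a\le1$ and $|p(t)-p(d)|\le|\tau|/2$, we have
\[
2a\,|p(t)-p(d)|\,|s_x+s_y|\le13\tau^2+(s_x^2+s_y^2)/25 .
\]
For $|t-d|\le20\delta$, the second derivative of $2I_p(t)-Pd^2\ell(t/d)$ is at least $80a^2-3-o(1)\ge40$. Hence
\begin{multline}\label{eq:par}
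2I_p(\mu_x,\mu_y;t)+Pd^2\big(\ell(1)-\ell(t/d)\big)\ge2I_p(d)+\Big(2I_p'(d)+\frac{Pd}{\sqrt3}\Big)\tau\\
+2\int p^v\rd\sigma+2\int p^{-v}\rd\sigma'+7\tau^2-\frac{s_x^2+s_y^2}{25}-C\delta q-o(1)\bar q .
\end{multline}

\emph{The remainder.} We claim that
\begin{equation}\label{eq:rem}
I_\varrho(\mu_x,\mu_y;t)\ge I_\varrho(d)+I_\varrho'(d)\tau+\int\min(\varrho^v,\sqrt m)\rd\sigma+\int\min(\varrho^{-v},\sqrt m)\rd\sigma'-o(1)\bar q .
\end{equation}
Suppose first that $q\ge m^{1/4}$. The left-hand side is non-negative. The four explicit terms on the right are $O_k(\sqrt m)$, which is $o(1)q$. So \eqref{eq:rem} holds.

Suppose now that $q<m^{1/4}$. Then $w=o(1)\sqrt{\bar q}$ by \eqref{eq:w}. Moreover $\varrho(d)=0$, $\varrho(t)=O_k(\tau^2)$, and $s_x,s_y,\tau$ are $o(1)$. So the last three terms of \eqref{eq:taylor} are $o(1)\bar q$. Since $\varrho''(d)\ge1$, the function $I_\varrho$ is convex between $d$ and $t$. Finally, the truncation decreases $\varrho^{\pm v}$ only outside the support of $\nu$, where $\sigma$ and $\sigma'$ are non-negative. This proves \eqref{eq:rem}.

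Add twice \eqref{eq:rem} to \eqref{eq:par}. We have $I_p(d)+I_\varrho(d)=I_0$. By \eqref{eq:stress} and \eqref{eq:P}, the coefficient of $\tau$ is
\[
-\frac{2|A|}{3md}+\frac{Pd}{\sqrt3}=0 .
\]
By \eqref{eq:T}, the constant terms and the integrals add up to $T_{xy}+T_{yx}$. The lemma follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

If $x$ and its six neighbours are regular, consecutive neighbours form edges. The law of cosines then gives $\alpha_x^2\le C\sum\tau^2$, where the sum runs over the twelve edges between these seven points. Any other regular point has a defect as a neighbour. So
\[
\sum_{x\text{ regular}}\alpha_x^2\le C\sum_{\text{edges}}\tau_{xy}^2+Cn_{\rm def}.
\]
Insert Lemmas~\ref{lem:site} and~\ref{lem:edge} in Proposition~\ref{prop:reduction}. Each point lies on at most six edges. The terms $T_{xy}$ in which $y$ is a defect are not matched by an edge, and by \eqref{eq:T} they cost at most $C\delta^2n_{\rm def}$. For small $\delta$, and then small $m$, we obtain
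\begin{equation}\label{eq:final}
\mathcal D_N\ge c\,\Big(\delta\,n_{\rm def}+\sum_{x\in X}o_x+\sum_{x\text{ regular}}\Gamma_x+\sum_{\text{edges}}\tau_{xy}^2\Big).
\end{equation}

\emph{Optimality.} Since $\mathcal D_N\ge0$ and $\varphi\ge1/2$, letting $N\to\infty$ gives
\[
u(\eta)\Big(1+\frac14\Big(1-\frac{R_e(\eta)}m\Big)\Big)\le Pm=u(\eta_\star)\quad\text{whenever }R_e(\eta)\le m .
\]
Hence $R_e(\eta_\star)=m$ and $\eta_\star$ is Pareto optimal.

The number $u_m=Pm$ is thus the largest non-vaccinated fraction compatible with $R_e\le m$. It is non-decreasing in $m$, and $u_m/m$ is non-increasing by homogeneity. So $u_m$ is continuous in $m$. It tends to $0$ with $m$, and therefore takes every small positive value. This proves (i). Point (iii) follows from Lemma~\ref{lem:ref} and \eqref{eq:P}.

\emph{Uniqueness.} Let $\eta$ be periodic with $R_e(\eta)=m$ and $u(\eta)=Pm$. Then $\mathcal D_N=o(N^2)$. On the other hand $\#X\ge\beta|\mu|/6$, which is of order $N^2$. Fix $\rho>0$. By \eqref{eq:final}, we can choose $x_N\in X$ for large $N$ such that:
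\begin{itemize}
\item the disc $B(x_N,\rho+5)$ lies in $B_N$ and contains no defect;
\item the quantities $o_x$, $\Gamma_x$ and $\tau_{xy}$ tend to $0$ uniformly in this disc.
\end{itemize}
In $B(x_N,\rho+3)$, each point $\bar x$ is then surrounded by six triangles that become equilateral of side $d$. Moving outwards from $\bar x_N$, these triangles build up a copy of $d\Lambda$ in the limit. There is no room for any other point of the packing, and $\alpha_x\to0$. As $m$ is fixed, $\Gamma_x\to0$ means that $\sigma_x\to0$ in total variation. As $o_x\to0$, the mass outside the zones tends to $0$.

Letting $\rho\to\infty$, we find isometries $g_j$ such that $\eta\circ g_j\to\eta_\star$ in $L^1_{\rm loc}$. Modulo the periods of $\eta$, the $g_j$ lie in a compact set. Along a subsequence they converge to some $g$, and $\eta\circ g=\eta_\star$ a.e. This proves (ii). \qed

\section{Honeycomb cordons sanitaires}\label{sec:cordon}

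For $u\in(0,1)$, set
\[
m(u)=\frac{\sqrt3}2\,\frac u{(1-\sqrt u)^2}.
\]
In this section $r=12^{-1/4}\sqrt m$ is the inradius of a regular hexagon of area $m$. Take $m=m(u)$, and shrink each Voronoi cell of $(1+2r)\Lambda$ about its centre to inradius $r$. The \emph{honeycomb cordon} is the indicator of the union of these hexagons. They are at mutual distance at least $1$. The non-vaccinated fraction is $u$, because the area of a cell is
\begin{equation}\label{eq:cell}
2\sqrt3\,\Big(r+\frac12\Big)^2=\frac{\sqrt3}2+12^{1/4}\sqrt m+m=\frac mu .
\end{equation}

\begin{theorem}[A honeycomb cordon is almost the best strategy]\label{thm:cordon}
There are absolute constants $c,C>0$ such that the following holds.
\begin{enumerate}[(i)]
\item For every kernel (radial, non-increasing and integrable) and every strategy $\eta$ with $u=u(\eta)\in(0,1)$:
\[
R_e(\eta)\ge\frac{R_0}\pi\,m(u)\,(1-Cu)\quad\text{and}\quad R_e(\eta)\ge\frac{\sqrt3}{2\pi}\,u\,R_0 .
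\]
\item Let $k=\one_{B_1}$, so that $R_0=\pi$. For $0<u\le c$, the honeycomb cordon has $R_e=m(u)$, and
\[
m(u)\,(1-Cu)\le\mir(1-u)\le m(u)\,(1-cu).
\]
\end{enumerate}
\end{theorem}

The proof rests on a refinement of the Motzkin--Straus inequality for measures of bounded density.

\begin{proposition}\label{prop:hard}
For small $m$, every measure $\mu$ on $B_N$ with density at most $1/m$ satisfies
\[
2|\mu|-Q(\mu)\le\frac{|B_{N+1}|}{V_m},\quad\text{where}\quad V_m=\frac{\sqrt3}2+12^{1/4}\sqrt m-Cm .
\]
\end{proposition}

\begin{proof}
By weak-* compactness, we may assume that $\mu$ maximizes the left-hand side. Then $D\le1$ $\mu$-a.e., since otherwise one would gain by decreasing $\mu$ on $\{D>1\}$. Let $X$ be given by Lemma~\ref{lem:MS}. For $x\in X$, set
\[
\theta_x=\min\Big\{1,\ (1-\mu(Z_x))_++\sum_{y\text{ neighbour of }x}\sqrt{\lambda_{xy}}\Big\}.
\]
Then $\theta_x^2\le C\xi_x$.

For neighbours $x,y$, define the gap $g_{xy}=\min(|x-y|-1,12r)$. We have $\ell(|x-y|)\le\ell(1)-g_{xy}/\sqrt3+Cm$. Let $n'$ be the number of points that do not have six neighbours. By \eqref{eq:area} and Lemma~\ref{lem:geo}(i), for small $m$:
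\begin{equation}\label{eq:gaps}
|B_{N+1}|\ge\Big(\frac{\sqrt3}2-Cm\Big)\#X+\frac1{\sqrt3}\Big(6rn'+\sum_{\{x,y\}}g_{xy}\Big).
\end{equation}
We shall split each gap into non-negative shares, $g_{xy}=h_{xy}+h_{yx}$, so that every point with six neighbours satisfies
\begin{equation}\label{eq:share}
\sum_yh_{xy}\ge6r(1-\theta_x)-Cm .
\end{equation}

Call $x$ \emph{enclosed} if it has six neighbours and its six gaps are less than $12r$. Split equally each gap that has no enclosed end. This gives \eqref{eq:share} for a point with six neighbours that is not enclosed, since one of its gaps equals $12r$. If exactly one end of a gap is enclosed, give the whole gap to that end.

Lemma~\ref{lem:geo}(ii) applies to enclosed points with $\delta=12r$. Let $C_1$ be a large absolute constant. For an enclosed point $x$ and a neighbour $y$ in the direction $v$, define the \emph{tip}
\[
Y_{xy}(h)=\{z\in Z_x:(z-x)\cdot v>h+C_1m\}.
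\]
By \eqref{eq:halfplane}, $Y_{xy}(g_{xy})$ is empty. Suppose that $y$ is enclosed too, and let $z\in Y_{xy}(h)$ and $z'\in Y_{yx}(g_{xy}-h)$. The component of $z'-z$ along $v$ lies between $1/2$ and $1-2C_1m$, and its orthogonal component is $O(r)$. So $|z-z'|<1$, and the product of the masses of these two tips is at most $\lambda_{xy}$. By the intermediate value theorem, we can choose $h_{xy}=h\in[0,g_{xy}]$ so that the two masses are equal.

In all cases, $\mu(Y_{xy}(h_{xy}))\le\sqrt{\lambda_{xy}}$ for enclosed $x$. Remove the six tips from $Z_x$. What remains has mass at least $1-\theta_x$, and hence area at least $m(1-\theta_x)$. Up to an isometry, it lies in the polygon
\[
K=\{\zeta:\zeta\cdot e_j\le b_j\text{ for }1\le j\le6\},\qquad b_j=h_{xy_j}+Cm,
\]
where $y_1,\dots,y_6$ are the neighbours. Indeed, their directions are within $O(r)$ of the $e_j$, and $|\zeta|=O(r)$ on the zone. The Minkowski average of the six rotations of $K$ by multiples of $\pi/3$ lies in the regular hexagon of inradius $\bar b=\frac16\sum_jb_j$. By the Brunn--Minkowski inequality, $|K|\le2\sqrt3\,\bar b^2$. Thus $\bar b\ge r\sqrt{1-\theta_x}\ge r(1-\theta_x)$, which is \eqref{eq:share}.

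We have $6r/\sqrt3=12^{1/4}\sqrt m$ and $12^{1/4}\sqrt m\,\theta_x\le\xi_x/2+Cm$. Since $V_m\ge1/2$, inequalities \eqref{eq:gaps}, \eqref{eq:share} and \eqref{eq:MS} give
\[
|B_{N+1}|\ge\sum_{x\in X}\Big(V_m-\frac{\xi_x}2\Big)\ge V_m\sum_{x\in X}(1-\xi_x)\ge V_m\big(2|\mu|-Q(\mu)\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cordon}]
We first prove (i). For the first inequality we may assume that $u$ is small, by enlarging $C$. Let $m=m(u)$. After dilation by $t>0$, Proposition~\ref{prop:hard} reads
\[
\iint_{B_N\times B_N}\one_{\{|z-z'|<t\}}\,\eta(z)\eta(z')\rd z\rd z'\ge t^2\Big(2m\int_{B_N}\eta-\frac{m^2}{V_m}|B_{N+t}|\Big).
\]
The kernel is a.e.\ a mixture $\int\one_{B_t}\,\varpi(\mathrm dt)$, where $\varpi$ is a positive measure and $R_0=\pi\int t^2\,\varpi(\mathrm dt)$. Use \eqref{eq:rayleigh} with $\varphi=\one_{B_N}$, and apply Fatou's lemma along a sequence of radii realizing $u(\eta)$. With \eqref{eq:cell}, we get
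\[
R_e(\eta)\ge\frac{R_0}\pi\,m\,\Big(2-\frac m{uV_m}\Big)\ge\frac{R_0}\pi\,m\,(1-Cu).
\]
For the second inequality, apply the first to $s\eta$, divide by $s$, and let $s\to0$.

We now prove (ii). For small $u$, the hexagons have diameter less than $1$ and do not interact, so the cordon has $R_e=m$. The lower bound on $\mir$ follows from (i) and homogeneity.

For the upper bound, keep the same hexagons and reduce the lattice spacing by $\theta m$, where $\theta$ is a small constant. The non-vaccinated fraction of this strategy $\eta$ is at least $u(1+\theta m)$. Only the points within $\theta m$ of the boundary of their hexagon can interact with another hexagon. Let $Y$ be the set of these points. Its area $A_Y$ in one hexagon is at most $C\theta m^{3/2}$. Set $b=12A_Y/m\le1$ and $h=1+b\one_Y$. On the hexagons:
\[
k*(\eta h)\le m+bA_Y+6A_Y(1+b)\one_Y\le(m+bA_Y)\,h .
\]
By the Schur test, $R_e(\eta)\le m(1+C\theta^2m)$. Multiplying $\eta$ by a constant to bring its non-vaccinated fraction back to $u$, we obtain
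\[
\mir(1-u)\le m\,\frac{1+C\theta^2m}{1+\theta m}.
\]
For $\theta$ small enough, this is at most $m(1-cu)$.
\end{proof}

\end{document}
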